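# The information curves of optimal classifications

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a finite convex function $f$ and a distribution on $\mathbb R^d$ satisfying the usual integrability conditions, let $I^m$ be the largest $f$-information of a partition into $m$ classes. This paper determines which finite sequences $I^1,\dots,I^N$ occur when $f$, the distribution and the dimension are free. They are the nondecreasing sequences with $I^k-I^m\ge\frac{k-m}{n}(I^n-I^m)$ for $m<k<n$. After rescaling both axes, every shape permitted by these inequalities is a limit of $k$-means curves with up to $L$ classes, provided that $d/\log L\to\infty$. If $d/\log L\to0$, the limits of $k$-means curves are exactly the concave ones among these shapes. We also find how many additional classes are needed to reach the concave majorant of the curve at $m$. In the worst case over $f$ and the distribution, this number is $0$ on the line, of order $\sqrt m$ in the plane, and exactly $\lfloor (m+1)/3\rfloor$ in every dimension $d\ge3$.

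*AMS subject classifications.* Primary: 62H30; secondary: 52A41, 90C27.

*Key words and phrases:* information in a partition, convex function, vector quantization, elbow plot, diminishing returns, separator theorem.

## 1 Introduction

### 1.1 Background

Whoever compresses data by a partition has to choose the number of classes. A common practice is to plot the optimal value of the criterion against this number and to look for an elbow. The practice rests on the expectation that each further class yields less than the one before (see Schubert, [16], for a critical account). We ask what such a plot can look like.

The framework is that of Pötzelberger and Strasser, [15]. Let $X$ have distribution $P$ on $\mathbb R^d$ and let $f$ be convex. The $f$-information of a partition $\mathcal B$, and its optimal value, are

$$I_f(\mathcal B)=\int f\big(E(X|\mathcal B)\big)\,dP,\qquad I^m=\sup_{|\mathcal B|\le m}I_f(\mathcal B).\tag{1.1}$$

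We call $(I^m)_{m\ge1}$ the *information curve* of the pair $(f,P)$. For $f(x)=\|x\|^2$ it is a constant minus the optimal $k$-means cost. The choice $f(x)=\|x\|$ gives Kohonen's problem.

### 1.2 Origin of the question

Corollary (2.15) of [15] says that an information curve increases strictly until it becomes constant. In other words, if one additional class brings no gain, then no later class does. It is natural to ask for a quantitative form of this fact, and then for a list of all restrictions on the curve.

(1.2) PROBLEM A: *Which finite sequences are initial segments of information curves?*

(1.3) PROBLEM B: *Which of the resulting shapes occur for the convex functions that are used in practice?*

(1.4) PROBLEM C: *How far from concave can an information curve be in a given dimension?*

### 1.3 Comments on concavity

Concavity is known in two special situations. For data sets on the line it follows from the Monge property of interval costs; see Aggarwal, Schieber and Tokuyama, [2], and, for general Bregman costs, Grønlund et al., [11]. Draganov et al., [9], prove the corresponding fact for clustering in ultrametric spaces.

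In general there is a weaker inequality,

$$I^k-I^m\ \ge\ \frac{k-m}{n}\,(I^n-I^m),\qquad m<k<n.\tag{1.5}$$

Concavity would be the same statement with $n-m$ in the denominator. Inequality (1.5) is not new in substance. It is the averaging argument behind the analysis of the greedy algorithm by Nemhauser, Wolsey and Fisher, [14]. For criteria that need not be convex, Aybas and Turkel, [4], give a sharp bound on the value of one additional signal. We know of no earlier converse to (1.5), and of no description of all possible curves.

### 1.4 Overview of the results

The characterization theorem (Theorem (2.3)) solves Problem A. If the dimension is free, then monotonicity and (1.5) are the only restrictions.

The shape theorem (Theorem (2.7)) answers Problem B in the limit of many classes, up to rescaling of the axes. If the dimension grows faster than the logarithm of the number of classes, then $k$-means produces every shape that any convex function can produce. So does each of the radial functions in section 3 of [15]. If the dimension grows more slowly than the logarithm, then $k$-means produces only concave shapes.

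The dimension theorem (Theorem (2.9)) deals with Problem C. It measures the failure of concavity by a number of additional classes. This number is determined up to a constant factor for $d=2$, and exactly for all other $d$. The worst case is already reached at $d=3$.

Several of our tools have predecessors. Independent partitions of a product set, on which the constructions rest, are familiar from Feige, [10]. Exchanging parts of two solutions along a small separator is the method of Mustafa and Ray, [13]. It was adapted to cardinality constraints by Chaplick et al., [7], and to $k$-means by Cohen-Addad, Klein and Mathieu, [8]. Separation by auxiliary points is due to Bhattiprolu and Har-Peled, [6]. The rounding step in Lemma (4.4) is in the manner of Ageev and Sviridenko, [1]. A transition between halfspaces in $\mathbb R^3$ and in $\mathbb R^4$, analogous to ours between $d=2$ and $d=3$, is known for the approximability of maximum coverage; see [5] and [7].

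#### Practical remarks

Algorithms usually return local optima. If the computed values for $m<k<n$ violate (1.5), then the partition found for $k$ classes is certainly not optimal. By Theorem (2.3), no test which uses only the values, and which is valid for all $f$ and $d$, can reject more than monotonicity and (1.5) do. In particular, a stretch of increasing returns need not be a failure of the algorithm.

### 1.5 Organization

Section 2 states the results precisely. Section 3 presents the extremal examples, and section 4 contains the proofs. The geometric theorems that we quote are stated in section 5.

## 2 Detailed results

### 2.1 The setting

Throughout, a *pair* $(f,P)$ is understood to satisfy the following conditions.

(2.1) ASSUMPTION *The function $f:\mathbb R^d\to\mathbb R$ is convex, and $\|X\|$ and $f(X)$ are $P$-integrable.*

For a finite set $A$ of affine functions put

$$g_A=\max_{\ell\in A}\ell,\qquad F(A)=\int g_A\,dP,$$

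with $g_\emptyset=-\infty$. A class $\mathcal L$ of affine minorants of $f$ is called *supporting* if at every point some member of $\mathcal L$ agrees with $f$. For any supporting class,

$$I^m=\sup\{F(A):A\subseteq\mathcal L,\ 1\le|A|\le m\}.\tag{2.2}$$

This is the equivalence theorem (2.12) of [15]. Indeed, given a partition, the members of $\mathcal L$ which touch $f$ at the class means form a set $A$ with $F(A)\ge I_f(\mathcal B)$. Given $A$, the partition according to the maximizing member has $I_f(\mathcal B)\ge F(A)$.

If $f$ is the maximum of finitely many affine functions, these form a supporting class. For $f=\|\cdot\|^2$ a supporting class is given by

$$\ell_a(x)=2a'x-\|a\|^2=\|x\|^2-\|x-a\|^2,\qquad a\in\mathbb R^d.$$

### 2.2 The possible curves

(2.3) THEOREM *(Characterization theorem)*
*Let $N\ge2$ and let $c_1,\dots,c_N$ be real numbers. The following assertions are equivalent:*

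1. *In some dimension there is a pair $(f,P)$ with $I^m=c_m$ for $m=1,\dots,N$.*
2. *We have $c_1\le\dots\le c_N$ and*
$$c_k-c_m\ge\frac{k-m}{n}(c_n-c_m)\qquad\text{whenever } 1\le m<k<n\le N.$$

*In this case one can take $d=2N-2$, a piecewise linear $f$, and the empirical distribution of $N!$ points, and one can arrange that $I^m=c_N$ for all $m\ge N$.*

In terms of the increments $\Delta_m=I^{m+1}-I^m$, the case $k=m+1$, $n=m+2$ reads $\Delta_{m+1}\le(m+1)\Delta_m$. This is the sharp quantitative form of the fact quoted in section 1.2; see Example (3.1).

### 2.3 The possible shapes

An elbow plot is read without regard to the units on its axes. This motivates the next two definitions.

(2.4) DEFINITION *A nondecreasing function $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=0$ is called weakly concave if*

$$\varphi(y)-\varphi(x)\ge\frac{y-x}{z}\big(\varphi(z)-\varphi(x)\big),\qquad 0\le x<y<z\le1.\tag{2.5}$$

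The case $x=0$ shows that $\varphi(t)/t$ is nonincreasing. Hence a weakly concave function is continuous on $(0,1]$. Every nondecreasing concave function with $\varphi(0)=0$ is weakly concave. The converse fails by Example (3.3).

(2.6) DEFINITION *A function $\varphi:[0,1]\to\mathbb R$ with $\varphi(0)=0$ is a limit shape of a sequence of pairs $(f_L,P_L)$, with information curves $(I_L^m)$, if there are numbers $\gamma_L>0$ such that*

$$\lim_{L\to\infty}\gamma_L\big(I_L^{\lceil tL\rceil}-I_L^1\big)=\varphi(t),\qquad 0<t\le1.$$

(2.7) THEOREM *(Shape theorem)*
*Let $(d_L)$ be a sequence of positive integers.*

1. *Every limit shape of any sequence of pairs is weakly concave.*
2. *Suppose that $d_L/\log L\to\infty$. Let $f(x)=\Phi(\|x\|)$, where $\Phi:[0,\infty)\to[0,\infty)$ is convex, $\Phi(0)=0$ and $\Phi\not\equiv0$. Then every weakly concave function is a limit shape of pairs $(f,P_L)$ with finitely supported $P_L$ on $\mathbb R^{d_L}$.*
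3. *Suppose that $d_L/\log L\to0$ and let $f(x)=\|x\|^2$. Then the limit shapes of pairs $(f,P_L)$ on $\mathbb R^{d_L}$ are exactly the nondecreasing concave functions with $\varphi(0)=0$.*

Part 2 covers $k$-means, Kohonen's method and the robust variants of [15]. It concerns the shape of the curve only. In our construction the proportion of the total variance that is explained by $L$ classes tends to zero.

### 2.4 The influence of the dimension

Let $(\hat I^m)$ be the least concave majorant of $(I^m)$. Thus $\hat I^m$ is the supremum of $I^m$ and of the chord values

$$\frac{b-m}{b-a}\,I^a+\frac{m-a}{b-a}\,I^b,\qquad 1\le a<m<b.$$

It is the information that can be reached on average by alternating between two partitions whose mean size is $m$.

(2.8) DEFINITION *The defect of a pair at $m$ is the least integer $k\ge0$ with $I^{m+k}\ge\hat I^m$. The largest defect at $m$ of any pair on $\mathbb R^d$ is denoted by $\kappa_d(m)$.*

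(2.9) THEOREM *(Dimension theorem)*
*There is an absolute constant $C$ such that for all $m\ge2$:*

1. $\kappa_1(m)=0$.
2. $\sqrt m/7-2\le\kappa_2(m)\le C\sqrt m$.
3. $\kappa_d(m)=\lfloor(m+1)/3\rfloor$ *for every $d\ge3$.*

Part 1 is the known fact mentioned in section 1.3. We include a short proof which covers all pairs. The constant in part 2 depends neither on $f$ nor on $P$, and no smoothness of $f$ is required.

The abrupt change at $d=3$ comes from the freedom to choose $f$. The quadratic function needs unbounded dimension to behave equally badly.

(2.10) COROLLARY *Let $f(x)=\|x\|^2$. For each $d\ge2$ there is a constant $C_d$ such that the defect at $m$ is at most $C_d\,m^{1-1/d}$ for all $P$ on $\mathbb R^d$ with finite variance. The largest defect over all such $P$ in all dimensions is $(1/3+o(1))\,m$ as $m\to\infty$.*

We leave three questions open. The first is whether some fixed dimension suffices in Theorem (2.3). The second is the exact analogue of that theorem for $f=\|\cdot\|^2$. The third is the case of Theorem (2.7) where $d_L$ is proportional to $\log L$.

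## 3 Examples

The first two examples provide the lower bounds of the dimension theorem.

(3.1) EXAMPLE Fix integers $1\le a<b$. Let $U$ and $V$ be independent and uniform on $\{1,\dots,a\}$ and $\{1,\dots,b\}$, respectively. The vector $X=(U,V,U^2-V^2)$ lies on a saddle surface in $\mathbb R^3$. With $M=ab$, there are affine functions $\ell_1,\dots,\ell_a$ and $\tilde\ell_1,\dots,\tilde\ell_b$ such that

$$\ell_i(X)=MU^2-M(U-i)^2,\qquad \tilde\ell_j(X)=MU^2+1-M(V-j)^2.$$

Let $f$ be their maximum and put $c=M\,E(U^2)$. The set of all $\tilde\ell_j$ shows that $I^b=c+1$.

Let $S$ consist of at most $k$ of these functions, where $a\le k<b$. Then $S$ omits some $\tilde\ell_j$. If it also omits some $\ell_i$, then $g_S(X)\le MU^2+1-M$ on the event $\{U=i,V=j\}$, and so $F(S)\le c+1-M/(ab)=c$. If $S$ contains all $\ell_i$ and exactly $s$ of the $\tilde\ell_j$, then $F(S)=c+s/b$. Therefore

$$I^k=c+\frac{k-a}{b}\quad(a\le k<b),\qquad I^b=c+1.$$

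Thus (1.5), with $m=a$ and $n=b$, is an equality for all $k$ between $a$ and $b$.

(3.2) EXAMPLE Let $m\ge2$, let $r$ be the largest integer with $r^2+r\le m$, and put $p=m-r^2-r$. Consider three sets of sites in the plane:

$$A=\{(4i+2,4j+2):0\le i,j<r\},\qquad B=\{(4i,4j):0\le i,j\le r\},$$

$$D=\{(-4i,0):1\le i\le p\}.$$

The data are the $4r^2$ points of $[0,4r]^2$ with odd integer coordinates, together with the points $(-4i-1,1)$, $1\le i\le p$. Let $P$ be their empirical distribution.

The squared distance between a data point and a site is either $2$, in which case we call them adjacent, or at least $10$. A data point in the square is adjacent to exactly two sites, one in $A$ and one in $B$. Each remaining data point is adjacent only to its own site in $D$.

Identify a site $s$ with the affine function

$$x\mapsto r^2\|x\|^2+1_B(s)-r^2\big(\|x-s\|^2-2\big),$$

and let $f$ be the maximum of these functions. For a set $S$ of sites let $G(S)$ be the sum of $g_S(x)-r^2\|x\|^2$ over the data. This is an increasing affine function of $F(S)$. If some data point has no adjacent site in $S$, then $G(S)\le4r^2+1-8r^2<0$. Otherwise $G(S)$ is the number of data points adjacent to $S\cap B$.

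The sets $A\cup D$ and $B\cup D$ have sizes $m-r$ and $m+r+1$, and their $G$-values are $0$ and $4r^2$. Hence, if $\kappa$ is the defect at $m$, there is a set $S$ with

$$|S|\le m+\kappa,\qquad G(S)\ge4r^2\,\frac{r}{2r+1}\ge\frac{4r^2}{3}.$$

Every data point is then adjacent to $S$, and in particular $D\subseteq S$. Put $t=|S\cap B|$ and $q=|A\setminus S|$. Since $G(S)\le4t$ and $|S|=m-r+t-q$, we have

$$t\ge r^2/3,\qquad t-q\le r+\kappa.$$

Let $Q$ be the union of the closed axis-parallel squares of side $4$ centred at the points of $A\setminus S$. All corners of these squares belong to $S\cap B$. So $Q+[-2,2]^2$ is covered by the squares of side $4$ centred at the points of $S\cap B$. The Brunn–Minkowski inequality gives $\sqrt t\ge\sqrt q+1$, which also holds if $q=0$. Thus

$$r+\kappa\ge t-q\ge2\sqrt t-1\ge 2r/\sqrt3-1.$$

As $2/\sqrt3-1>1/7$ and $r>\sqrt m-2$, we obtain $\kappa\ge\sqrt m/7-2$.

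The next two examples concern limit shapes.

(3.3) EXAMPLE For $h>1$ define

$$\varphi(t)=\begin{cases}2ht,&0\le t\le1/2,\\ \max\{h+t-1/2,\ (h+1)t\},&1/2\le t\le1.\end{cases}$$

The successive slopes are $2h$, $1$ and $h+1$. So $\varphi$ is convex on $[1/2,1]$, and it is not concave. Let us verify (2.5).

For $y\le1/2$ the inequality holds because $2h$ is the largest slope. For $y>1/2$ the function

$$z\mapsto\varphi(z)-\varphi(x)-z\,\frac{\varphi(y)-\varphi(x)}{y-x}$$

is convex on $[y,1]$ and nonpositive at $z=y$. It is therefore enough to treat $z=1$, that is, to show

$$\varphi(x)+(y-x)\big(h+1-\varphi(x)\big)\le\varphi(y).$$

For $x\ge1/2$ this holds since $h+1-\varphi(x)\le1$ and all slopes are at least $1$. For $0\le x\le1/2$ the left side is convex in $x$. Its values at the endpoints are $(h+1)y$ and $h+y-1/2$, and neither exceeds $\varphi(y)$.

(3.4) EXAMPLE Let $\varphi$ be nondecreasing and concave with $\varphi(0)=0$. Fix $L$ and put $\delta_i=\varphi(i/L)-\varphi((i-1)/L)$ for $1\le i\le L$. For large $\Lambda$, put mass $\delta_i\Lambda^{-2i}$ at the point $\Lambda^i\in\mathbb R$ whenever $\delta_i>0$, and put the remaining mass at $0$. Take $f(x)=x^2$.

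Let $\Lambda\to\infty$. The contribution $P(B)\,E(X|B)^2$ of a class $B$ tends to $0$ if $0\in B$. Otherwise it tends to $\delta_i$, where $\Lambda^i$ is the smallest data point in $B$. Since the $\delta_i$ are nonincreasing,

$$I^m\to\delta_1+\dots+\delta_{m-1}=\varphi\big((m-1)/L\big),\qquad m\le L.$$

Choosing $\Lambda$ large enough for each $L$, we see that $\varphi$ is a limit shape of $k$-means on the line.

## 4 Proofs

We begin with the characterization theorem.

**Proof:** (of Theorem (2.3)) Assume 1. Monotonicity is clear. Let $m<k<n$, and let $A$ and $B$ be lists of $m$ and $n$ affine minorants of $f$, repetitions being allowed. Let $B'$ consist of $k-m$ entries of $B$ chosen uniformly without replacement. At a given point, a fixed maximizing entry of $B$ is chosen with probability $p=(k-m)/n$. Hence the mean of $g_{A\cup B'}$ at that point is at least $(1-p)g_A+pg_B$. Integration gives

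$$I^k\ge(1-p)F(A)+pF(B).$$

Taking suprema and using (2.2) we obtain (1.5).

Now assume 2, and put $c_m=c_N$ for $m>N$. Then

$$(1-j/n)\,c_m+(j/n)\,c_n\le c_{m+j},\qquad m\ge1,\quad 1\le n\le N,\quad 0\le j\le n.\tag{4.1}$$

Indeed, this is trivial for $j=0$, it follows from monotonicity if $m+j\ge n$, and otherwise it is the hypothesis.

Let $\beta_1,\dots,\beta_N$ be independent, with $\beta_n$ uniform on $\{1,\dots,n\}$, and put

$$X=(\beta_2,\beta_2^2,\dots,\beta_N,\beta_N^2).$$

Let $M=N!\,(c_N-c_1)+1$. For $1\le b\le n\le N$ there is an affine function $\ell_{n,b}$ with

$$\ell_{n,b}(X)=c_n-M(\beta_n-b)^2.$$

Let $f$ be the maximum of all these functions, and let $\Gamma_n=\{\ell_{n,1},\dots,\ell_{n,n}\}$. Since $F(\Gamma_n)=c_n$, we have $I^m\ge c_m$ for all $m$.

For the reverse inequality, let $S$ be a nonempty set of at most $m$ of the functions. Suppose first that $S$ contains none of the groups $\Gamma_n$ entirely. Then there is a data point at which $\ell_{n,\beta_n}\notin S$ for every $n$. At this point $g_S\le c_N-M$, and at all data points $g_S\le c_N$. Hence

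$$F(S)\le c_N-M/N!\le c_1\le c_m.$$

Suppose next that $\Gamma_q\subseteq S$. A function $\ell_{n,b}$ with $b\ne\beta_n$ has value at most $c_N-M\le c_q$. Therefore $g_S(X)=c_J$, where $J\ge q$ is the largest $n$ with $\ell_{n,\beta_n}\in S$. Put $k_n=|S\cap\Gamma_n|$. By independence, $F(S)=v_N$, where

$$v_q=c_q,\qquad v_n=(1-k_n/n)\,v_{n-1}+(k_n/n)\,c_n\quad(q<n\le N).$$

Induction with (4.1) gives $v_n\le c_{q+k_{q+1}+\dots+k_n}$. Thus $F(S)\le c_{|S|}\le c_m$, and (2.2) yields $I^m=c_m$. □

For the quadratic function we cannot prescribe the supporting class, and arbitrary centres have to be controlled. The next lemma does this by replacing each centre with a randomly chosen coordinate.

(4.2) LEMMA *Let $\varphi$ be weakly concave with $\varphi(1)\le1$. Let $r\ge1$ and $L\ge r^{12}$ be integers. There is a distribution on at most $L^r$ points of norm at most $\sqrt r$ in a Euclidean space such that, for $f=\|\cdot\|^2$, we have $I^1\le r^2/L$ and*

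$$\varphi\big(\lfloor rt\rfloor/r\big)\le I^{\lceil tL\rceil}\le\varphi\big(\lceil tL\rceil/L\big)+4/r,\qquad0<t\le1.$$

**Proof:** For $j=1,\dots,r$ put $h_j=\varphi(j/r)$ and $n_j=\lceil jL/r\rceil$, so that $L/r\le n_j\le L$. Let the $\beta_j$ be independent and uniform on $\{1,\dots,n_j\}$. Define

$$X=\big(\sqrt{h_1}\,e_{\beta_1},\dots,\sqrt{h_r}\,e_{\beta_r}\big)\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_r},$$

where $e_b$ denotes a coordinate vector. Then $\|X\|^2\le r$ and $I^1=\sum_j h_j/n_j\le r^2/L$. The partition according to the $j$-th block of $X$ shows that $I^{n_j}\ge h_j$. This gives the lower bound.

Let $m\le L$. If $a=\|a\|u$ with a unit vector $u$, then $\ell_a(x)\le(u'x)^2$. By (2.2) it suffices to bound $E\max_i(u_i'X)^2$ for unit vectors $u_1,\dots,u_m$. Denote their entries by $u_i(j,b)$, so that

$$u_i'X=\sum_{j=1}^r\sqrt{h_j}\,u_i(j,\beta_j).$$

Call an entry heavy if its modulus is at least $r^{-2}$. Each $u_i$ has at most $r^4$ heavy entries. Let $\Omega_0$ be the event that, for some $i$, two of the entries $u_i(1,\beta_1),\dots,u_i(r,\beta_r)$ are heavy. Its probability is at most $L\,r^8(r/L)^2\le r^{-2}$. On $\Omega_0$ we use $(u_i'X)^2\le r$. Outside $\Omega_0$ we have

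$$|u_i'X|\le\max_j\sqrt{h_j}\,|u_i(j,\beta_j)|+1/r,$$

and the maximum on the right is at most $1$. It follows that

$$E\max_i(u_i'X)^2\le E(W)+4/r,\qquad W=\max_{i,j}\,h_j\,u_i(j,\beta_j)^2.$$

For each $i$, draw a pair $(j,b)$ with probability $u_i(j,b)^2$, independently of $\beta=(\beta_1,\dots,\beta_r)$. Let $S$ be the set of pairs drawn. Let $H(S,\beta)$ be the largest $h_j$ with $(j,\beta_j)\in S$, and $0$ if there is none. For fixed $\beta$, the mean of $H(S,\beta)$ is at least $h_ju_i(j,\beta_j)^2$ for every $i$ and $j$. So it is at least $W$. Consequently there is a fixed set $S$ with $|S|\le m$ and $E(W)\le E\,H(S,\beta)$.

Let $S$ contain $k_j$ pairs with first component $j$, and put $p_j=k_j/n_j$. Since the $h_j$ are nondecreasing, $E\,H(S,\beta)=v_r$, where

$$v_0=0,\qquad v_j=(1-p_j)v_{j-1}+p_jh_j.$$

Extend $\varphi$ by the constant $\varphi(1)$ beyond $1$. As in (4.1), weak concavity gives

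$$(1-p)\varphi(x)+p\varphi(z)\le\varphi(x+pz),\qquad x\ge0,\quad 0<z\le1,\quad 0\le p\le1.$$

By induction,

$$v_r\le\varphi\Big(\sum_jp_j\,j/r\Big)\le\varphi\Big(\sum_jk_j/L\Big)\le\varphi(m/L).$$

This proves the upper bound. □

**Proof:** (of Theorem (2.7), parts 1 and 2) For part 1, apply (1.5) with $m=\max(1,\lceil xL\rceil)$, $k=\lceil yL\rceil$ and $n=\lceil zL\rceil$. Multiply by $\gamma_L$ and let $L\to\infty$.

For part 2 we may assume $\varphi(1)\le1$. Choose integers $r=r_L\to\infty$ so slowly that $r^{12}\le L$ and $r^5\log L=o(d_L)$. Since $\varphi$ is continuous on $(0,1]$, the distributions of Lemma (4.2) have limit shape $\varphi$ for the quadratic function, with $\gamma_L=1$.

By Theorem (5.1), their supports can be mapped into dimension $O(r^5\log L)$ so that squared distances change by factors in $[1-r^{-2},1+r^{-2}]$. For large $L$ this dimension is at most $d_L-1$. The within-class variance of a partition is

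$$V(\mathcal B)=\sum_{B\in\mathcal B,\ P(B)>0}\frac1{2P(B)}\iint_{B\times B}\|x-y\|^2\,dP(x)\,dP(y).$$

It is at most $r$, so it changes by at most $1/r$. Now $I_f(\mathcal B)-I^1$ is the total variance minus $V(\mathcal B)$, and therefore changes by at most $2/r$. We thus obtain finitely supported random vectors $Y_L$ in $\mathbb R^{d_L-1}$ with limit shape $\varphi$ for the quadratic function.

Finally, choose $R>0$ such that $\Phi'(R)$ exists and is positive. As $\epsilon\to0$,

$$\Phi\big(\|(R,\epsilon y)\|\big)=\Phi(R)+\frac{\Phi'(R)}{2R}\,\epsilon^2\|y\|^2+o(\epsilon^2),$$

uniformly for $y$ in bounded sets. Let $P_L$ be the distribution of $(R,\epsilon_LY_L)$ and put $\gamma_L=2R/(\Phi'(R)\epsilon_L^2)$. For sufficiently small $\epsilon_L$, the numbers $\gamma_L(I_L^m-I_L^1)$ differ from the corresponding quadratic quantities for $Y_L$ by at most $1/L$, uniformly in $m$. □

We turn to the results which assert approximate concavity. They rest on a single exchange argument.

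(4.3) DEFINITION *Let $U$, $V$ and $Z$ be finite sets of affine functions. We say that $Z$ separates $U$ from $V$ if $\min(g_U,g_V)\le g_Z$ everywhere.*

*Let $c>0$ and $\rho,\alpha\in(0,1)$. A class $\mathcal L$ is $(c,\rho,\alpha)$-separable if every subset with $n\ge2$ members can be split into two parts of size at most $\rho n$ which are separated by some $Z\subseteq\mathcal L$ with $|Z|\le cn^\alpha$.*

(4.4) LEMMA *Let $\mathcal L$ be $(c,\rho,\alpha)$-separable and put $C_0=c/(1-\rho^\alpha)$. For nonempty finite $A,B\subseteq\mathcal L$ and $\theta\in[0,1]$ there is a set $H\subseteq\mathcal L$ with*

$$F(H)\ge(1-\theta)F(A)+\theta F(B),$$

$$|H|\le(1-\theta)|A|+\theta|B|+1+C_0(|A|+|B|)^\alpha.$$

**Proof:** We first prove the following claim. Let $T\subseteq\mathcal L$ have $n\ge1$ members, let $\theta\in[0,1]$, and let $\sigma$ and $w$ be real functions on $T$ with $|\sigma|\le1$. We extend $\sigma$ and $w$ additively to subsets. Then there are $W\subseteq T$ and $Z\subseteq\mathcal L$ such that $Z$ separates $W$ from $T\setminus W$ and

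$$w(W)\ge\theta w(T),\qquad\sigma(W)\le\theta\sigma(T)+1,\qquad|Z|\le C_0n^\alpha.$$

For $n=1$ take $Z=\emptyset$. Take $W=T$ if $w(T)\ge0$, and $W=\emptyset$ otherwise.

For $n\ge2$ split $T$ into $T_1$ and $T_2$, separated by $Z_0$, as in Definition (4.3). Maximize $\theta_1w(T_1)+\theta_2w(T_2)$ over $(\theta_1,\theta_2)\in[0,1]^2$ subject to

$$\theta_1\sigma(T_1)+\theta_2\sigma(T_2)=\theta\sigma(T).$$

The point $(\theta,\theta)$ is feasible, and the maximum is attained on the boundary of the square. So we may assume that $\theta_1\in\{0,1\}$. The induction hypothesis for $T_2$ and $\theta_2$ gives sets $W_2$ and $Z_2$. Put $Z=Z_0\cup Z_2$. Put $W=W_2\cup T_1$ if $\theta_1=1$, and $W=W_2$ otherwise.

A member of $W$ and a member of $T\setminus W$ either lie in different parts $T_i$ or both lie in $T_2$. Hence $Z$ separates $W$ from $T\setminus W$. Moreover $|Z|\le cn^\alpha+C_0(\rho n)^\alpha=C_0n^\alpha$. The other two inequalities follow by addition, and the claim is proved.

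Now let $T=A\cup B$ and $\sigma=1_B-1_A$. For each $x$ let $\lambda_x$ be the first member of $T$, in a fixed order, which is maximal at $x$. Define

$$w(\ell)=\int_{\{x:\lambda_x=\ell\}}(g_B-g_A)\,dP.$$

With $W$ and $Z$ from the claim, put

$$H=Z\cup(B\cap W)\cup(A\setminus W).$$

Then $|H|\le|Z|+|A|+\sigma(W)$, which gives the bound on the size.

Suppose that $\lambda_x\in W$, and let $\ell\in B$ attain $g_B(x)$. If $\ell\in W$, then $\ell\in H$. If not, then $g_Z(x)\ge\min(\lambda_x(x),\ell(x))=\ell(x)$. In both cases $g_H(x)\ge g_B(x)$. In the same way, $\lambda_x\notin W$ implies $g_H(x)\ge g_A(x)$. Therefore

$$F(H)\ge F(A)+w(W)\ge F(A)+\theta\big(F(B)-F(A)\big).\qquad\square$$

For the functions $\ell_a$ we identify $\ell_a$ with the point $a$. Then $Z$ separates $U$ from $V$ iff every closed ball which meets both $U$ and $V$ also meets $Z$.

(4.5) LEMMA *Let $0<\epsilon\le1/4$ and $K=(5/\epsilon)^d$. There is a $(2K,2/3,1/2)$-separable set $\mathcal N\subseteq\mathbb R^d$ such that every $a\in\mathbb R^d$ is within distance $\epsilon\|a\|$ of a point of $\mathcal N$.*

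**Proof:** For $k\in\mathbb Z$ let $\Sigma_k=\{a:2^k\le\|a\|<2^{k+1}\}$. Choose a maximal subset of $\Sigma_k$ with mutual distances larger than $\epsilon2^k$. By comparing volumes, it has at most $(1+4/\epsilon)^d\le K$ points. Let $\mathcal N$ consist of these subsets and the origin. The approximation property follows from maximality.

Given $n\ge2$ points of $\mathcal N$, order them by norm. Let $T_1$ consist of the first $\lceil n/2\rceil$ points, and $T_2$ of the others. If $T_1=\{0\}$, take $Z=\{0\}$. Otherwise let the last point of $T_1$ lie in $\Sigma_k$, and put

$$R=2^k,\qquad Z=\mathcal N\cap(\Sigma_{k-1}\cup\Sigma_k).$$

Consider a closed ball containing $u\in T_1\setminus Z$ and $v\in T_2\setminus Z$. Then $\|u\|<R/2$ and $\|v\|\ge2R$. So the ball has radius larger than $R/4$ and contains a point $p$ of norm $R$. Shrinking the ball towards $p$, we obtain a ball of radius $R/4$ which lies inside it and contains $p$. The centre of the smaller ball has norm between $3R/4$ and $5R/4$. Hence it is within distance $\epsilon R\le R/4$ of a point of $Z$, and the original ball meets $Z$. □

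**Proof:** (of Theorem (2.7), part 3) By Example (3.4) all nondecreasing concave functions with $\varphi(0)=0$ occur.

Conversely, let $\varphi$ be a limit shape. Translations do not change $I^m-I^1$, so we may assume $E(X)=0$ and $I_L^1=0$. Fix $\epsilon\le1/4$, and take $\mathcal N$ from Lemma (4.5) with $d=d_L$. Then $K=L^{o(1)}$.

Let $\mathcal B$ be a partition with class means $\mu_j$, and choose $a_j\in\mathcal N$ with $\|a_j-\mu_j\|\le\epsilon\|\mu_j\|$. Then

$$F(\{\ell_{a_j}\})\ge\sum_jP(B_j)\big(\|\mu_j\|^2-\|a_j-\mu_j\|^2\big)\ge(1-\epsilon^2)I_f(\mathcal B).$$

Let $0\le x<z\le1$ and $0<\theta<1$. Put $y=(1-\theta)x+\theta z$, $a=\max(1,\lceil xL\rceil)$ and $b=\lceil zL\rceil$. Apply Lemma (4.4) to the sets obtained in this way from partitions of sizes $a$ and $b$. The resulting set has at most $yL+O(K\sqrt L)=yL+o(L)$ members. Thus, for $y<t\le1$ and all large $L$,

$$I_L^{\lceil tL\rceil}\ge(1-\epsilon^2)\big((1-\theta)I_L^a+\theta I_L^b\big).$$

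Multiply by $\gamma_L$. Let $L\to\infty$, then $\epsilon\to0$, and finally $t\downarrow y$. By part 1, $\varphi$ is continuous at $y$. Hence $\varphi(y)\ge(1-\theta)\varphi(x)+\theta\varphi(z)$. □

The error term in Lemma (4.4) depends on the larger of the two sets, which may be much larger than $m$. The next lemma removes this dependence.

(4.6) LEMMA *If $f$ has a $(c,\rho,\alpha)$-separable supporting class, then the defect at $m$ is at most $Cm^\alpha$, where $C$ depends only on $c$, $\rho$ and $\alpha$.*

**Proof:** Write $I(t)=I^{\lfloor t\rfloor}$ for real $t\ge1$. By Lemma (4.4) and (2.2), with $C_1=1+2C_0$,

$$I\big(a+\theta(b-a)+C_1b^\alpha\big)\ge(1-\theta)I(a)+\theta I(b)\tag{4.7}$$

for all real $1\le a<b$ and all $\theta\in[0,1]$.

Consider a chord with $a<m<b$, and let $\theta=(m-a)/(b-a)$. Put $\theta_i=2^i\theta$, and let $k\ge0$ be the first index with $\theta_k>1/2$. Define

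$$b_0=b,\qquad b_{i+1}=\frac{a+b_i}2+C_1b_i^\alpha,\qquad m_i=a+\theta_i(b_i-a).$$

By (4.7) with parameter $1/2$, the numbers $(1-\theta_i)I(a)+\theta_iI(b_i)$, $0\le i\le k$, are nondecreasing in $i$. Also $m_0=m$ and $m_{i+1}=m_i+2C_1\theta_ib_i^\alpha$. Put

$$m^*=m+2C_1\sum_{i=0}^k\theta_ib_i^\alpha.$$

Then $m^*\ge m_k+C_1b_k^\alpha$. So (4.7), applied to $a$, $b_k$ and $\theta_k$, shows that $I(m^*)$ is at least the chord value.

For $i\le k$ we have $\theta_ib_i\le m_i\le m^*$. Hence

$$m^*-m\le2C_1(m^*)^\alpha\sum_{i=0}^k\theta_i^{1-\alpha}\le C_2(m^*)^\alpha,\qquad C_2=\frac{2C_1}{1-2^{\alpha-1}}.$$

It follows that $m^*\le\max\{2m,(2C_2)^{1/(1-\alpha)}\}$, and then that $m^*\le m+Cm^\alpha$. This bound does not depend on the chord. □

(4.8) LEMMA *Every class of affine functions on $\mathbb R^2$ is $(12,2/3,1/2)$-separable.*

**Proof:** Let $T$ consist of $n\ge2$ functions. We shall find a separating set $Z\subseteq T$. For $n=2$ take $Z=T$. Let $n\ge3$, and represent $\ell(x)=a'x+b$ by the point $(a,b)\in\mathbb R^3$.

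There are only finitely many choices of the two parts and of $Z\subseteq T$, and separation is preserved under limits. We may therefore perturb the points, and assume that no three slopes $a$ are collinear and no four points are coplanar.

Let $\Pi$ be the convex hull of the points together with the downward vertical rays issuing from them. Its bounded faces project onto a triangulation of the convex hull of the slopes. So the vertices and bounded edges of $\Pi$ form a planar graph. Every other member of $T$ lies below a bounded triangular face. Join it to the three corners of one such face, and call the resulting graph on $T$ $\mathcal G$.

The graph $\mathcal G$ has no $K_5$ minor. To see this, add the extra vertices one at a time. A new vertex has degree $3$, so it cannot be a branch set of a $K_5$ minor by itself. Its neighbours are mutually adjacent, so it can be omitted from any larger branch set.

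For every $x\in\mathbb R^2$ and every level $y\ge-\infty$, the set $\{\ell\in T:\ell(x)>y\}$ induces a connected subgraph of $\mathcal G$, or is empty. Indeed, a function which is not a vertex of $\Pi$ is dominated by a convex combination of its three neighbours. So one of these neighbours is at least as large at $x$. Further, the linear functional $(a,b)\mapsto a'x+b$ decreases strictly along the unbounded edges of $\Pi$. By the basic property of the simplex method, every vertex of $\Pi$ is joined to a fixed maximizing vertex by a path of bounded edges along which the functional does not decrease.

By Theorem (5.2), $T$ is a disjoint union $T_1'\cup Z\cup T_2'$ with $|Z|\le12\sqrt n$ and $|T_i'|\le2n/3$, where no edge joins $T_1'$ to $T_2'$. Since $2\lfloor2n/3\rfloor\ge n$, we can distribute $Z$ so as to obtain parts $T_i\supseteq T_i'$ of size at most $2n/3$.

If $\min(g_{T_1},g_{T_2})>g_Z$ at some point $x$, then the connected set $\{\ell\in T:\ell(x)>g_Z(x)\}$ avoids $Z$ and meets both $T_1'$ and $T_2'$. This is impossible. □

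**Proof:** (of Theorem (2.9)) *Part 1.* Let $A=(a_1,\dots,a_{m-1})$ and $B=(b_1,\dots,b_{m+1})$ be lists of affine minorants of $f$ on $\mathbb R$. Number them so that $g_A=a_i$ on $(s_{i-1},s_i]$ and $g_B=b_i$ on $(t_{i-1},t_i]$. Here $(s_i)$ and $(t_i)$ are nondecreasing sequences running from $s_0=t_0=-\infty$ to $s_{m-1}=t_{m+1}=\infty$, and empty intervals are allowed.

Let $j\ge1$ be the least index with $t_{j+1}\le s_j$. Then $s_{j-1}\le t_j\le t_{j+1}\le s_j$. Put

$$J_1=(s_{j-1},t_j],\qquad J_2=(t_j,t_{j+1}],\qquad J_3=(t_{j+1},s_j].$$

Consider the two lists of length $m$

$$H_1=(a_1,\dots,a_{j-1},p,b_{j+2},\dots,b_{m+1}),\qquad H_2=(b_1,\dots,b_j,q,a_{j+1},\dots,a_{m-1}).$$

We have $g_{H_1}+g_{H_2}\ge g_A+g_B$ everywhere, provided that

$$p\ge a_j\ \text{ on }J_1,\qquad p+q\ge a_j+b_{j+1}\ \text{ on }J_2,\qquad q\ge a_j\ \text{ on }J_3.$$

If $b_{j+1}\le a_j$ on $J_2$, take $p=q=a_j$. Otherwise the affine function $b_{j+1}-a_j$ is positive somewhere on $J_2$, and hence on all of $J_1$ or on all of $J_3$. Take $(p,q)=(b_{j+1},a_j)$ in the first case and $(p,q)=(a_j,b_{j+1})$ in the second. By (2.2) we obtain $2I^m\ge I^{m-1}+I^{m+1}$. So the curve is concave.

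*Part 2.* The upper bound follows from Lemmas (4.6) and (4.8). The lower bound is Example (3.2).

*Part 3.* Put $v=\lfloor(m+1)/3\rfloor$, so that $3v-1\le m\le3v+1$. Consider the chord with endpoints $a=m-u$ and $b=m+w$, where $u,w\ge1$. If $w\le v$, its value at $m$ is at most $I^b\le I^{m+v}$. If $w\ge v+1$, then (1.5) gives

$$I^{m+v}\ge I^a+\frac{u+v}{m+w}\,(I^b-I^a).$$

This is at least the chord value $I^a+\frac{u}{u+w}(I^b-I^a)$, because

$$(u+v)(u+w)-u(m+w)=u^2+uv+vw-um\ge(u-v)(u-v-1)\ge0$$

for integers $u$ and $v$. Thus the defect is at most $v$ in every dimension.

For the lower bound use Example (3.1) with $a=m-v$ and $b=m+v$. The chord value at $m$ is $c+1/2$, whereas

$$I^{m+v-1}=c+\frac{2v-1}{m+v}<c+\frac12,$$

since $3v\le m+1$. For $d>3$, append zero coordinates to $X$ and let $f$ ignore them. □

**Proof:** (of Corollary (2.10)) Let $T=T_1\cup T_2$ and $Z$ be as in Theorem (5.3). Suppose that a closed ball with centre $x$ contains $u\in T_1$ and $v\in T_2$ but misses $Z$. Then every point of the segment $[u,x]$ is strictly closer to $u$ than to $Z$. The same holds for the segment $[x,v]$ and the point $v$. So the path from $u$ through $x$ to $v$ is covered by the closed Voronoi cells of $T_1$ and $T_2$. Since the path is connected, a cell of $T_1$ meets a cell of $T_2$, which is a contradiction.

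Hence the class $\{\ell_a\}$ is separable with $\alpha=1-1/d$ and with constants depending only on $d$. Lemma (4.6) gives the first assertion.

For the second assertion, the upper bound is contained in Theorem (2.9). For the lower bound, realize the function $\varphi$ of Example (3.3) by Theorem (2.7), part 2, and take $L=\lfloor4m/3\rfloor$. After rescaling, the value at $m$ of the chord with endpoints $\lceil L/2\rceil$ and $L$ tends to $h+1/2$. On the other hand,

$$\varphi(t)<h+\frac12\qquad\text{for }\ \frac34<t<\frac{h+1/2}{h+1}.$$

For such $t$ and all large $m$, the defect therefore exceeds $\lceil tL\rceil-m=(4t/3-1+o(1))\,m$. By taking $h$ large we can bring $t$ arbitrarily close to $1$. □

## 5 Appendix: Geometric theorems used above

In Example (3.2) we used the planar Brunn–Minkowski inequality. It states that for nonempty compact sets $Q_1$ and $Q_2$, the square root of the area of $Q_1+Q_2$ is at least the sum of the square roots of their areas. The other three results are as follows.

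(5.1) THEOREM *(Johnson and Lindenstrauss, [12])* *Let $0<\epsilon\le1/2$. Any $n\ge2$ points of a Euclidean space can be mapped into $\mathbb R^D$, with $D=O(\epsilon^{-2}\log n)$, so that every squared distance is multiplied by a factor in $[1-\epsilon,1+\epsilon]$.*

(5.2) THEOREM *(Alon, Seymour and Thomas, [3])* *If a graph with $n$ vertices has no $K_h$ minor, then its vertex set is a disjoint union $T_1\cup Z\cup T_2$ with $|Z|\le h^{3/2}\sqrt n$ and $|T_1|,|T_2|\le2n/3$, such that no edge joins $T_1$ to $T_2$.*

(5.3) THEOREM *(Bhattiprolu and Har-Peled, [6], Theorem 3.7)* *For each $d\ge2$ there are constants $c$ and $\rho<1$ with the following property. Every set $T$ of $n\ge2$ points in $\mathbb R^d$ can be split into parts $T_1$ and $T_2$ of size at most $\rho n$, and a set $Z$ of at most $cn^{1-1/d}$ points can be chosen, so that in the Voronoi diagram of $T\cup Z$ no closed cell of $T_1$ meets a closed cell of $T_2$.*
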